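# A short proof of global convergence for the Method of Moving Asymptotes with spectral updating and a relaxed conservative condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the global convergence theorem of Gomes-Ruggiero, Sachine and Santos for their modified Method of Moving Asymptotes (MMA). The theorem states that the iterates approach the set of Karush-Kuhn-Tucker points of the problem enlarged with artificial variables. The hypotheses are the original ones: twice continuously differentiable functions on a box, exactly solved subproblems, safeguarded asymptotes and spectral parameters, and summable relaxation tolerances. The proof rests on one inequality for a penalty function. This inequality shows that the penalty values converge, and that each limit point locally minimizes the objective plus a quadratic centered at that point. Neither convexity of the models nor a uniform positive lower bound on their curvature parameters is used.

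**Keywords:** nonlinear programming, Method of Moving Asymptotes, global convergence, penalty function.

**AMS Classification:** 49M37, 65K05, 90C30.

## 1 Introduction

This note simplifies the convergence analysis of a variant of the Method of Moving Asymptotes (MMA). The method addresses the problem

$$
\begin{array}{ll}
\text{minimize} & f_0(x)\\
\text{subject to} & f_i(x)\le 0,\quad i=1,\dots,m,\\
& x\in X,
\end{array}\tag{1}
$$

where $X=\{x\in\mathbb R^n : x_j^{\min}\le x_j\le x_j^{\max},\ j=1,\dots,n\}$ is a nonempty bounded box and $f_0,\dots,f_m$ are twice continuously differentiable.

Svanberg introduced the MMA in 1987 [12]. In 2002 he proved global convergence of a version that accepts a trial point only if the models overestimate the true functions there [13]. In 2010, Gomes-Ruggiero, Sachine and Santos added a spectral rule for the curvature of the models [4]. They then relaxed the acceptance test by summable tolerances, in the manner of Li and Fukushima [8], and stated global convergence of the resulting algorithm as Theorem 1 of [5]; see also [6].

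Their proof, the only one of this theorem known to us, adapts that of [13]. It consists of three propositions and twelve lemmas. It extracts three nested subsequences, shows that the solutions of the subproblems converge along them to the unique solution of a limiting subproblem, and identifies the limits of consecutive iterates.

The proof below needs two lemmas and the classical multiplier rule. We bound the model error by a quadratic, and then compare each new iterate with an arbitrary nearby point through a penalty function. After that comparison the subproblems play no further role. The argument also avoids two gaps in [5], which are described in Section 4.3.

Several of the ingredients are known. The bound on the curvature parameters and the constraint qualification follow [13] and [5]. Passing to the limit in a comparison inequality, using only the convergence of function values, is the method of Razaviyayn, Hong and Luo [11, Theorem 1], who treat majorizing models on a fixed feasible set. Analyses based on a quadratic bound for the model error are due to Mairal [9] and to Drusvyatskiy, Ioffe and Lewis [3]. Penalty functions have long served as merit functions [7], and Bolte and Pauwels [2] use them to view methods with artificial variables as majorization schemes. Our contribution is inequality (11), which brings these ideas to bear on the infeasible and nonmonotone iterates of [5]. No result of these works is assumed.

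Section 2 recalls the MMA subproblem, and Section 3 states the modified algorithm. Section 4 contains the proof and compares it with that of [5]. Section 5 concludes.

## 2 The Method of Moving Asymptotes

Fix $c_i\ge0$ and $d_i>0$ for $i=1,\dots,m$, and write $z=(x,y)\in\mathbb R^n\times\mathbb R^m$. The method is applied to the enlarged problem

$$
\begin{array}{ll}
\text{minimize} & F(z)=f_0(x)+\varphi(y)\\
\text{subject to} & f_i(x)-y_i\le 0,\quad i=1,\dots,m,\\
& x\in X,\quad y\ge0,
\end{array}
\qquad
\varphi(y)=\sum_{i=1}^m\left(c_iy_i+\tfrac12d_iy_i^2\right).
\tag{2}
$$

We denote by $\Omega$ the set of Karush-Kuhn-Tucker (KKT) points of (2). Norms are Euclidean, and $t^+=\max\{0,t\}$.

At the outer iterate $z^{(k)}=(x^{(k)},y^{(k)})$, the asymptotes are placed at $x_j^{(k)}\pm\sigma_j^{(k)}$. The rule of [5, 13] keeps these distances between fixed bounds,

$$
0<\sigma_{\min}\le\sigma_j^{(k)}\le\sigma_{\max}<\infty,
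$$

and we allow any rule that does so. The step is confined to

$$
X^{(k)}=\{x\in X:\ |x_j-x_j^{(k)}|\le0.9\,\sigma_j^{(k)},\ j=1,\dots,n\}.
$$

Put $s=x-x^{(k)}$, $\sigma_j=\sigma_j^{(k)}$ and $a_{ij}=\partial f_i(x^{(k)})/\partial x_j$. For $i=0,\dots,m$, the model of $f_i$ with curvature parameter $\rho_i>0$ is

$$
g_i(x)=f_i(x^{(k)})+\sum_{j=1}^n\left(\frac{p_{ij}}{\sigma_j-s_j}+\frac{q_{ij}}{\sigma_j+s_j}-\frac{p_{ij}+q_{ij}}{\sigma_j}\right),
\tag{3}
$$

where

$$
p_{ij}=\sigma_j^2\,a_{ij}^++\frac{\rho_i\sigma_j}{4},\qquad
q_{ij}=\sigma_j^2\,(-a_{ij})^++\frac{\rho_i\sigma_j}{4}.
$$

The subproblem is

$$
\begin{array}{ll}
\text{minimize} & g_0(x)+\varphi(y)\\
\text{subject to} & g_i(x)-y_i\le0,\quad i=1,\dots,m,\\
& x\in X^{(k)},\quad y\ge0.
\end{array}\tag{4}
$$

Since $\varphi$ is strictly increasing in each $y_i\ge0$, the optimal $y$ for a given $x$ is $y_i=g_i(x)^+$. Substituting it leaves a continuous function on the compact set $X^{(k)}$, so (4) has a solution.

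## 3 The modified MMA algorithm

The following is Algorithm 1 of [5], with the artificial variables displayed. Its data are constants $\rho_i^{\min}>0$ and $0<\eta_i^{\min}<\eta_i^{\max}<\infty$ for $i=0,\dots,m$, and tolerances $\mu_k\ge0$ with $\sum_k\mu_k<\infty$.

**Algorithm 1**

**Step 1.** *Initialization.* Take $z^{(1)}$ feasible for (2). Set $k=1$ and $\rho_i=1$ for all $i$.

**Step 2.** *Stopping criterion.* If $z^{(k)}\in\Omega$, stop.

**Step 3.** *Parameters.* Choose $\sigma^{(k)}$. If $k>1$, then for each $i$ let $\eta_i$ be the projection onto $[\eta_i^{\min},\eta_i^{\max}]$ of

$$
\frac{(x^{(k)}-x^{(k-1)})^T\big(\nabla f_i(x^{(k)})-\nabla f_i(x^{(k-1)})\big)}{\|x^{(k)}-x^{(k-1)}\|^2}
$$

(any point of the interval will do if the quotient is undefined), and compute

$$
\rho_i^*=\frac1n\sum_{j=1}^n\left(\eta_i\sigma_j^2-2\sigma_j|a_{ij}|\right).
$$

Replace $\rho_i$ by $\rho_i^*$ if $\rho_i^*>0$, and by $\max\{0.1\rho_i,\rho_i^{\min}\}$ otherwise.

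**Step 4.** *Subproblem.* Form the models (3) and compute a solution $(\hat x,\hat y)$ of (4).

**Step 5.** *Relaxed conservative condition.* If

$$
f_i(\hat x)\le g_i(\hat x)+\mu_k\max\{1,|g_i(\hat x)|\}
\tag{5}
$$

for all $i=0,\dots,m$, set $z^{(k+1)}=(\hat x,\hat y)$, increase $k$ by one and go to Step 2. Otherwise, for each $i$ violating (5), replace $\rho_i$ by $\min\{10\rho_i,\ 1.1(\rho_i+\delta_i)\}$ and go to Step 4. Here $\delta_i>0$ is the increase of $\rho_i$ that would make $g_i(\hat x)$ equal to $f_i(\hat x)$.

Each pass through Steps 4 and 5 is an *inner iteration*. We write $g_i^{(k)}$ for the models in force when $z^{(k+1)}$ is accepted. About the update in Step 5 we need only that it multiplies $\rho_i$ by a factor in $[1.1,10]$.

## 4 Theoretical analysis of global convergence

### 4.1 The convergence theorem

We use one outside result, the multiplier rule under the Mangasarian-Fromovitz condition [10]; see also [1, Section 3.3]. It reads as follows.

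> Let $z^*$ be a local minimizer of a $C^1$ function subject to finitely many $C^1$ constraints $h_l(z)\le0$. If some vector $u$ satisfies $\nabla h_l(z^*)^Tu<0$ for every constraint active at $z^*$, then $z^*$ is a KKT point.

**Proposition 1.** *Let $C\ge0$. If $z^*=(x^*,y^*)$ is a local minimizer of $F(z)+C\|x-x^*\|^2$ on the feasible set of (2), then $z^*\in\Omega$.*

**Proof:** Let $x^c$ be the center of $X$, and take $u=(x^c-x^*,t,\dots,t)$ with $t>0$ so large that $t>\nabla f_i(x^*)^T(x^c-x^*)$ for $i=1,\dots,m$. Every active constraint has a negative derivative along $u$, so the multiplier rule applies. The added quadratic has zero gradient at $z^*$, so the resulting conditions are the KKT conditions of (2).

If $x_j^{\min}=x_j^{\max}$ for some $j$, apply this argument to the other variables. Both bounds on $x_j$ are then active, and their multipliers can be chosen to satisfy the $j$-th equation. ■

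**Theorem 1.** *Under the assumptions of Sections 1–3, each outer iteration of Algorithm 1 has finitely many inner iterations. Either the algorithm stops at a point of $\Omega$, or it generates a bounded sequence whose limit points all lie in $\Omega$, and*

$$
\inf_{z\in\Omega}\|z-z^{(k)}\|\to0\qquad\text{as }k\to\infty.
$$

### 4.2 Proof of the theorem

The first lemma contains all that we need to know about the rational models and their parameters.

**Lemma 1.** *Each outer iteration has finitely many inner iterations, and there is a constant $A$ such that*

$$
|g_i^{(k)}(x)-f_i(x)|\le A\|x-x^{(k)}\|^2
\qquad\text{for all } k,\ i \text{ and } x\in X^{(k)}.
\tag{6}
$$

**Proof:** Insert into (3) the identities

$$
\frac1{\sigma_j\mp s_j}=\frac1{\sigma_j}\pm\frac{s_j}{\sigma_j^2}+\frac{s_j^2}{\sigma_j^2(\sigma_j\mp s_j)}.
$$

Since $p_{ij}-q_{ij}=\sigma_j^2a_{ij}$, the result is

$$
g_i(x)=f_i(x^{(k)})+\nabla f_i(x^{(k)})^Ts+\sum_{j=1}^n h_{ij}s_j^2,
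\qquad
h_{ij}=\frac1{\sigma_j^2}\left(\frac{p_{ij}}{\sigma_j-s_j}+\frac{q_{ij}}{\sigma_j+s_j}\right).
$$

On $X^{(k)}$ we have $0.1\sigma_j\le\sigma_j\pm s_j\le2\sigma_j$. Also $p_{ij},q_{ij}>0$ and $p_{ij}+q_{ij}=\sigma_j^2|a_{ij}|+\rho_i\sigma_j/2$. Hence

$$
\frac{\rho_i}{4\sigma_{\max}^2}\le h_{ij}\le\frac{10|a_{ij}|}{\sigma_{\min}}+\frac{5\rho_i}{\sigma_{\min}^2}.
$$

The gradients and Hessians of the $f_i$ are bounded on $X$. By Taylor's theorem there are therefore constants $L,B>0$, independent of $k$, $i$ and $\rho_i$, such that

$$
\left(\frac{\rho_i}{4\sigma_{\max}^2}-L\right)\|s\|^2\le g_i(x)-f_i(x)\le B(1+\rho_i)\|s\|^2
\qquad\text{on }X^{(k)}.
\tag{7}
$$

By (7), the index $i$ satisfies (5) whenever $\rho_i\ge\hat\rho:=4L\sigma_{\max}^2$. So Step 5 raises $\rho_i$ only while $0<\rho_i<\hat\rho$, and by a factor in $[1.1,10]$. Within one outer iteration this can happen only finitely often for each $i$, which proves the first assertion.

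Moreover, Step 5 never produces a value above $10\hat\rho$, and in Step 3 we have $\rho_i^*\le\eta_i^{\max}\sigma_{\max}^2$. By induction, all the parameters stay at most

$$
R=\max_i\max\{1,\ 10\hat\rho,\ \rho_i^{\min},\ \eta_i^{\max}\sigma_{\max}^2\}.
$$

Now (7) gives (6) with $A=\max\{L,B(1+R)\}$. ■

By (6) and the compactness of $X$, there is $M\ge1$ such that $|g_i^{(k)}(x)|\le M$ for all $k$, $i$ and $x\in X^{(k)}$. In particular, $y_i^{(k+1)}=g_i^{(k)}(x^{(k+1)})^+\le M$, so the iterates are bounded.

Define the constraint violation $v$ and the penalty function $P$ by

$$
v(z)=\max\{0,\ f_1(x)-y_1,\dots,f_m(x)-y_m\},
\tag{8}
$$

$$
P(z)=F(z)+Kv(z),\qquad K=\sum_{i=1}^m(c_i+d_iM).
\tag{9}
$$

The next lemma compares the new iterate with any point of $X^{(k)}\times\mathbb R^m_+$, feasible or not.

**Lemma 2.** *Let $C=(1+K)\max\{A,M\}$. Every accepted iterate satisfies*

$$
v(z^{(k+1)})\le M\mu_k
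\tag{10}
$$

*and*

$$
P(z^{(k+1)})\le P(z)+C\|x-x^{(k)}\|^2+C\mu_k
\qquad\text{for all } z=(x,y)\in X^{(k)}\times\mathbb R^m_+.
\tag{11}
$$

**Proof:** Let $V=g_0^{(k)}(x^{(k+1)})+\varphi(y^{(k+1)})$ be the optimal value of the accepted subproblem. Condition (5) gives

$$
f_i(x^{(k+1)})\le g_i^{(k)}(x^{(k+1)})+M\mu_k,\qquad i=0,\dots,m.
$$

The indices $i\ge1$ yield (10), because $g_i^{(k)}(x^{(k+1)})\le y_i^{(k+1)}$. The index $0$ yields $F(z^{(k+1)})\le V+M\mu_k$. Thus

$$
P(z^{(k+1)})\le V+(1+K)M\mu_k.
\tag{12}
$$

Given $z$, put $e=A\|x-x^{(k)}\|^2$ and $\bar y_i=g_i^{(k)}(x)^+\in[0,M]$. By (6) and (8) we have $g_i^{(k)}(x)\le y_i+v(z)+e$. The right-hand side is nonnegative, so $\bar y_i-y_i\le v(z)+e$. As $\varphi$ is convex,

$$
\varphi(\bar y)-\varphi(y)\le\sum_{i=1}^m(c_i+d_i\bar y_i)(\bar y_i-y_i)\le K\big(v(z)+e\big).
$$

The point $(x,\bar y)$ is feasible for the accepted subproblem. Using (6) for $i=0$, we get

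$$
V\le g_0^{(k)}(x)+\varphi(\bar y)\le P(z)+(1+K)e.
$$

Together with (12), this is (11). ■

The theorem follows by using (11) twice.

**Proof of Theorem 1:** The inner iterations are finite by Lemma 1. Suppose that the algorithm does not stop.

First take $z=z^{(k)}$ in (11). This shows that $P(z^{(k)})+C\sum_{l\ge k}\mu_l$ is nonincreasing in $k$. It is bounded below by $\min_X f_0$, and the tail sums tend to zero. Hence the whole sequence $P(z^{(k)})$ converges.

Let $z^{(k)}\to z^*=(x^*,y^*)$ along an infinite index set $\mathcal K$. By (10), $v(z^*)=0$. So $z^*$ is feasible for (2), and the limit of $P(z^{(k)})$ is $P(z^*)=F(z^*)$.

Now take any $z$ feasible for (2) with $\|x-x^*\|<0.9\,\sigma_{\min}$. Then $P(z)=F(z)$, and $x\in X^{(k)}$ for all large $k\in\mathcal K$. Letting $k\to\infty$ along $\mathcal K$ in (11) gives

$$
F(z^*)\le F(z)+C\|x-x^*\|^2.
$$

By Proposition 1, $z^*\in\Omega$. The sequence $z^{(k)}$ is bounded and all its limit points lie in $\Omega$, so its distance to $\Omega$ tends to zero. ■

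### 4.3 Comparison with the earlier analysis

The two remarks below are not part of the proof. They explain why the argument of [5] cannot simply be abridged.

**Remark 1.** Lemma 5 of [5] asserts that

$$
F(z^{(k+1)})<F(z^{(k)})+\mu_k\max\{1,|g_0^{(k)}(x^{(k+1)})|\}.
$$

Its proof compares $z^{(k+1)}$ with $z^{(k)}$ in the $k$-th subproblem. Under the relaxed condition, however, $z^{(k)}$ need not be feasible for that subproblem, and the assertion can fail.

For an example, take $n=m=1$, $X=[-1,1]$, $f_0(x)=-x$, $f_1(x)=100x^2-1$ and $c_1=d_1=1$. Let $z^{(1)}=(0,0)$, $\sigma^{(1)}=1$, $\mu_1=15$, and $\mu_k=0$ for $k\ge2$. The first models are

$$
g_0(x)=\frac1{4(1-x)}+\frac5{4(1+x)}-\frac32,
\qquad
g_1(x)=\frac1{2(1-x^2)}-\frac32.
$$

The subproblem has the solution $\hat x=(3-\sqrt5)/2$, $\hat y=0$. It is accepted, because $f_0(\hat x)<g_0(\hat x)$ and $f_1(\hat x)-g_1(\hat x)<15$. Thus $z^{(2)}$ is infeasible and $F(z^{(2)})<-0.38$. Since $\mu_2=0$, the point $z^{(3)}$ is feasible. Every feasible point satisfies $F\ge-x+(100x^2-1)^+\ge-0.1$, so $F(z^{(3)})>F(z^{(2)})$.

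The term $Kv$ in (9) accounts for this cost of regaining feasibility.

**Remark 2.** The analysis in [5] places the parameters in a compact set on which $\rho_i\ge\rho_i^{\min}>0$, so that the limiting subproblem has a unique solution. Step 3 does not enforce this bound, since it accepts any positive $\rho_i^*$. Above, positivity of $\rho_i$ is needed only within a single outer iteration, and Theorem 1 holds for the algorithm as stated.

## 5 Conclusions

The convergence theorem of [5] has been derived, under its original hypotheses, from the error bound (6) and the comparison inequality (11). Evaluating (11) at the current iterate gives convergence of the penalty values, and evaluating it at a fixed feasible point gives stationarity in the limit. The proof requires no limiting subproblem, no convergence of the model parameters and no estimate of the step lengths. The rational form of the models and the spectral rule are used only to establish Lemma 1.
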